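\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Tight Bounds on Link Changes for Ordering-Flexible Navigation of Surface-Covering Robot Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how often a large swarm of $N$ robots covering a fixed compact surface has to change its neighbor links. The robots keep a safe distance and a covering radius of order $N^{-1/2}$ at all times. A link must be present below one range of this order and absent above a second one. For a change of formation in which robots of the same class are interchangeable, the worst-case number of link changes is $\Theta(N(1+H))$, where $H$ is the entropy of the class sizes. The average per robot is thus $\Theta(1)$ for a flexible ordering and $\Theta(\log N)$ for a fixed one, although the robots may travel on the order of $\sqrt N$ spacings. The bound is attained in order-optimal time by a centrally computed plan that relaxes the safe distance and the covering radius by constant factors. We also show that circulating around the surface needs no link changes if the Euler characteristic is zero, and $\Theta(\sqrt N)$ per unit of net distance if it is negative. On closed orientable surfaces, a distributed guiding vector field attains these rates in steady state. The upper bounds need a sufficiently large constant ratio between the two link ranges. The lower bounds hold for every ratio.
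\end{abstract}

\section{Introduction}

In multi-robot surface navigation, a group of robots moves on a two-dimensional workspace such as a terrain, a hull or the wall of a pipe network. Each robot interacts with the few robots near it. Whenever two robots become neighbors or cease to be neighbors, a link is set up or dropped and the interaction graph switches. The number of these events is a basic cost of a maneuver, alongside its duration.

One line of research coordinates such groups with guiding vector fields. Virtual coordinates remove the singular points of the field \cite{yao21}, and exchanging them over a fixed graph produces formations with a prescribed ordering \cite{yao23}. Hu et al.\ let the ordering emerge instead, first on paths \cite{hu23} and then on surfaces \cite{hu24}. Their coordinated guiding vector field (CGVF) uses time-varying neighbor sets and is motivated by flexibility and by low communication cost. These works show that a flexible ordering can be stabilized. They do not quantify what it saves, or decide whether changing neighbors is ever unavoidable.

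A second line studies the time needed to reconfigure a swarm whose robots are labeled, unlabeled or divided into classes \cite{solovey}. Demaine et al.\ \cite{demaine} achieved \emph{constant stretch} for separated planar robots: the duration is proportional to the largest distance to be traveled. Fekete et al.\ achieved the same for sufficiently scaled grid configurations while keeping the swarm connected \cite{fekete1,fekete2}. These results concern duration. For a swarm that is $\sqrt N$ spacings wide, the duration by itself limits the number of link changes only to $O(N^{3/2})$.

Much smaller counts are known when the physical constraints are dropped. Sleator, Tarjan and Thurston \cite{stt} showed that $\Theta(N\log N)$ edge flips are needed in the worst case between labeled combinatorial triangulations of the sphere. Aloupis, Bose and Morin \cite{abm} transformed geometric triangulations with $O(N\log N)$ flips and point moves. However, these models impose no link range, safe distance or coverage. Under those constraints, a single robot crossing a standing swarm already causes on the order of $\sqrt N$ link changes.

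In this paper we find the cost for swarms that stay separated and keep the whole surface covered. The contributions are as follows.

\begin{enumerate}
\item The worst-case cost of reconfiguration is $\Theta(N(1+H))$, where $H$ is the entropy of the class sizes (Theorem~\ref{thm1}). A flexible ordering therefore saves a factor of order $\log N$ over a fixed one. Our plan also has constant stretch, up to one spacing, on every compact surface.

\item The main tool is a motion that turns a rectangle of $n$ robots through $180^\circ$ inside a standing swarm with $O(\sqrt n)$ link changes (Lemma~\ref{turn}). Sliding its rim along the surrounding robots would cost order $n$.

\item On a surface of negative Euler characteristic, a covering swarm with fixed links cannot circulate. The optimal cost is $\Theta(\sqrt N)$ per unit of net distance, whether one robot circulates or all of them do (Theorem~\ref{thm2}). On closed orientable surfaces a distributed CGVF attains this rate in steady state.
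\end{enumerate}

All results are for large $N$ on a fixed surface. The upper bounds allow a link to stretch by a constant factor before it is dropped. The reconfiguration plan is computed centrally, and during the motion it relaxes the safe distance and the covering radius by constant factors.

Several ideas come from elsewhere. Slip-free counter-rotation appears in space-filling bearings \cite{bearings}. Our sorting step is a planar analogue of sorting by length-weighted reversals \cite{bender}, and its entropy bound parallels multiset sorting \cite{munro}. The counting argument adapts \cite{stt}. The use of the center of the fundamental group is in the spirit of \cite{gottlieb}. Slit tori are classical \cite{masur}, and flat structures were used for coverage paths in \cite{lin}.

Section~II states the model and the problems. Section~III contains the proofs, Section~IV gives examples, and Section~V concludes.

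\emph{Notations:} Logarithms are natural. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the surface and on the parameters $r_0,\rho_0,r,\rho,R,R'$ below. They never depend on $N$, the task or the time. We assume throughout that $N$ exceeds a threshold depending on the same data.

\section{Preliminaries}

Let $S$ be a compact connected smooth Riemannian surface with Euler characteristic $\chi$ and length metric $\dist$. It may have a boundary and may be nonorientable. Robots $1,\dots,N$ follow Lipschitz trajectories in $S$,
\begin{equation}
\dot x_i=u_i,\qquad \|u_i\|\le1 .
\end{equation}
Their natural spacing is $\epsilon:=N^{-1/2}$.

\subsection{Covering Formations and Link Changes}

\begin{definition}
An \emph{$(r,\rho)$-formation} is a set of $N$ points of $S$ at mutual distances at least $r\epsilon$, such that every point of $S$ is within $\rho\epsilon$ of one of them.
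\end{definition}

\begin{definition}\label{adm}
Let $3\rho\le R\le R'$. An \emph{admissible maneuver} consists of trajectories that form an $(r,\rho)$-formation at all times, and a piecewise constant graph $G(t)$ on the robots, such that
\begin{enumerate}
\item every pair at distance less than $R\epsilon$ is linked;
\item no pair at distance greater than $R'\epsilon$ is linked.
\end{enumerate}
The links required by 1) are called \emph{mandatory}. The \emph{cost} $W=W(T)$ is the number of link insertions and deletions during $[0,T]$.
\end{definition}

\begin{remark}
Taking $R'=R$ gives range-based neighbor sets, as in \cite{hu24} but with physical distance. Taking $R'>R$ allows hysteresis, a standard device in connectivity control \cite{ji}. In either case, at most $W+O(N)$ distinct pairs ever come closer than $R\epsilon$. Our upper bounds therefore also bound the number of distinct pairs that meet, a quantity that does not involve $R'$.
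\end{remark}

By continuity, the graphs just before and after a switching instant satisfy 1) and 2) at that instant. We may therefore list simultaneous changes one at a time, and a changed link is never mandatory. We use two further facts.

\textbf{(F1)} For fixed $a$, a ball of radius $a\epsilon$ contains $O(1)$ robots, and the $a\epsilon$-neighborhood of a curve of length $\ell$ contains $O(1+\ell/\epsilon)$. This follows by comparing areas. In particular, $G(t)$ has bounded degree.

\textbf{(F2)} Two robots at distance $s$ are joined by a path of at most $1+2s/(\rho\epsilon)$ mandatory links. To see this, sample a shortest curve at steps of at most $\rho\epsilon/2$ and take a nearest robot to each sample. Consequently, graph distance is comparable to $\dist/\epsilon$.

\subsection{Ordering Flexibility and Circulation}

\begin{definition}
A \emph{task} consists of a start and a target $(r_0,\rho_0)$-formation, each divided into classes of sizes $N_1,\dots,N_k$. A maneuver solves the task if every robot ends at a target point of its own class. The \emph{entropy} of the task is
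\begin{equation}
H:=\sum_{j=1}^k\frac{N_j}{N}\log\frac{N}{N_j}.
\end{equation}
Its \emph{distance} $d$ is the minimum, over class-preserving bijections from start to target, of the largest distance between matched points.
\end{definition}

A fully flexible ordering has $H=0$, and a fixed ordering has $H=\log N$. Every solution takes time at least $d$.

\begin{definition}
The \emph{drift} $\delta_i(T)$ of robot $i$ is the distance between the endpoints of a lift of $x_i|_{[0,T]}$ to the universal cover $\widetilde S$.
\end{definition}

Drift is the net distance traveled. It grows when a robot keeps circling a handle or an obstacle, but not when it moves back and forth. On the torus of \cite{hu24}, a constant nonzero velocity of the virtual coordinates gives linear drift. If $\chi>0$, then $\widetilde S$ is compact and drift is bounded.

\subsection{Problem Formulation}

\textbf{Problem 1} (Reconfiguration): For given class sizes, find the worst-case cost of solving a task by an admissible maneuver.

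\textbf{Problem 2} (Circulation): For $\chi\le0$, find the least cost per unit of drift.

\section{Main Technical Results}

We proceed in four steps. Step~1 constructs the half-turn, and Step~2 builds the reconfiguration plan from it. Step~3 proves the matching lower bounds. Step~4 treats circulation. The theorems are collected at the end.

\subsection{Turning a Rectangle at the Cost of Its Perimeter}

Triangulate $S$ smoothly, split each triangle into three quadrilaterals, and give each quadrilateral the metric of a unit square. The resulting surface $X$ is bi-Lipschitz to $S$. Passing between them changes only the constants in Definition~\ref{adm} and the speed bound, so we carry out the constructions in $X$. Two squares sharing a side form an embedded $2\times1$ rectangle, on which the Euclidean distance and the distance of $X$ agree up to a constant factor.

Divide the squares into \emph{cells} of side $h\asymp\epsilon$, where $1/h$ is a power of two. From now on, a \emph{rectangle} is an array of $2^a\times2^b$ cells with $|a-b|\le2$, contained in two adjacent unit squares. Its \emph{diamond} is the rhombus spanned by the midpoints of its sides.

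In cell units, the sides of diamonds pass through half-integer points and have slopes $\pm2^j$ with $|j|\le2$. Only finitely many such lines meet a cell. Given a constant $M$, fix a finite set of at least $M$ \emph{slots} in the open unit cell that avoids these lines and is invariant under the eight symmetries of the cell. Copy it into every cell.

In a \emph{resting state}, the robots occupy distinct slots and no cell is empty. The \emph{resting graph} links all pairs at distance at most $R_0\epsilon$, where $R_0$ is a sufficiently large constant depending on $R$.

\begin{lemma}\label{turn}
Let $Q$ be a rectangle of $n$ cells in a resting state. There is an admissible maneuver of duration $O(\epsilon\sqrt n)$ that sends each robot of $Q$ to its reflection in the center of $Q$. These robots stay in $Q$, and all others stand still. The maneuver starts and ends with the resting graph. It makes $O(\sqrt n)$ link changes, with $O(1)$ at any one robot, and every changed link has an endpoint in $Q$.

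The parameters $r,\rho$ do not depend on $R$, the parameter $R'$ does, and none of them depends on $Q$ or $N$.
\end{lemma}

\begin{proof}
We cut $Q$ into five gears that roll without slipping on each other and on the rim of $Q$.

\emph{The motion.} Let $\ell\asymp\epsilon\sqrt n$ be the diameter of $Q$. The diamond and the four corner triangles are the five \emph{tiles}. Their boundaries form a graph $\Gamma$ with twelve segments: eight half-sides of $Q$ and four sides of the diamond. Direct the segments counterclockwise around each triangle. The outer segments then run counterclockwise around $Q$, and the inner ones run clockwise around the diamond.

Let $P$ be a tile or $Q$ itself. Let $\beta_P:\mathbb R\to\partial P$ start at a vertex and traverse each directed segment affinely in unit time. Its period is $3$ for a triangle, $4$ for the diamond and $8$ for $Q$. Since the directions agree on shared segments, there is a single map $\varphi:\Gamma\to\mathbb R/\mathbb Z$ with
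\begin{equation}\label{phase}
\varphi(\beta_P(s))=s \bmod 1\quad\text{for all six choices of }P .
\end{equation}
The figure has one of finitely many shapes up to scale, so $\varphi$ is $(C/\ell)$-Lipschitz.

Let $o$ be the centroid of $P$. Define $\Phi^P_\sigma:P\to P$ by
\[
\Phi^P_\sigma\big(o+\lambda(\beta_P(s)-o)\big)=o+\lambda(\beta_P(s+\sigma)-o)
\]
for $0\le\lambda\le1$. These maps are radial extensions of uniformly bi-Lipschitz maps of the boundary of a convex polygon. Hence they are uniformly bi-Lipschitz, and they move points at speed $O(\ell)$ in $\sigma$. A robot that starts at $z_i$ in the tile $P$ follows
\begin{equation}
z_i(\sigma)=\Phi^Q_{-\sigma}\big(\Phi^P_\sigma(z_i)\big),\qquad0\le\sigma\le12 .
\end{equation}
Since $3$ and $4$ divide $12$, the map $\Phi^P_{12}$ is the identity for every tile. Since $-12\equiv4\pmod 8$, the map $\Phi^Q_{-12}$ is the reflection in the center of $Q$. The endpoints are thus as claimed, and the motion takes time $O(\ell)$ under the speed bound.

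\emph{Separation and coverage.} Distances within a tile change by bounded factors. By the choice of slots, each robot starts, and hence stays, at distance at least $c\epsilon$ from the boundary of its moving tile. This gives separation. If $n$ exceeds an absolute constant, every point of a tile is within $C\epsilon$ of a whole cell inside that tile, and so of a robot of that tile. The bi-Lipschitz maps preserve this property up to a constant. For smaller $n$, the rectangle has diameter $O(\epsilon)$ and always contains a robot. This gives coverage. Neither argument involves $R$.

\emph{The graph.} Divide the robots into six groups: one for each tile, and one for those outside $Q$. For the last group put $P=Q$. Call a robot \emph{shallow} if it starts within $a\epsilon$ of $\partial P$. Take the constant $a$ so large that two robots of different groups can come closer than $R\epsilon$ only if both are shallow. This is possible because a path between them must leave the moving tile of any of them that is in $Q$, and must reach $\partial Q$ if one of them is outside.

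For a shallow robot $i$, let $\beta_P(s_i)$ be a point of $\partial P$ nearest to its starting position, and put $b_i(\sigma):=\beta_P(s_i+\sigma)$. Then
\begin{equation}\label{foot}
\dist\big(z_i(\sigma),\Phi^Q_{-\sigma}(b_i(\sigma))\big)\le Ca\epsilon .
\end{equation}
For a robot in $Q$ this is the Lipschitz bound. For a robot outside $Q$, both points are independent of $\sigma$.

During the motion, keep the initial resting links within each group. In addition, link two shallow robots $i,j$ of different groups exactly when
\begin{equation}\label{cross}
\|b_i(\sigma)-b_j(\sigma)\|<a'\epsilon .
\end{equation}
If $R_0$ and $a'$ are large enough, the bi-Lipschitz bounds and \eqref{foot} show that this graph contains every mandatory pair. They also show that all its links have length $O(\epsilon)$, which determines $R'$.

\emph{The count.} Suppose \eqref{cross} holds for some $\sigma$. By \eqref{phase}, $s_i-s_j$ is within $O(\epsilon/\ell)$ of an integer. Hence $j$ starts within $O(\epsilon)$ of one of the at most twelve points of $\varphi^{-1}(s_i)$. By (F1), robot $i$ has only $O(1)$ such partners over the entire motion.

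For each partner, $b_i-b_j$ is piecewise affine on $[0,12]$ with at most $25$ pieces. By convexity of the norm, \eqref{cross} holds on at most $25$ intervals. So each shallow robot undergoes $O(1)$ changes, and by (F1) there are $O(\sqrt n)$ shallow robots.

Finally, the half-turn is an isometry of $Q$ that preserves $\Gamma$. Leaving the resting graph at the start, and returning to it at the end, therefore affects only robots within $O(\epsilon)$ of $\Gamma$. This adds $O(\sqrt n)$ changes, with $O(1)$ at each robot.
\end{proof}

A \emph{round} is a family of half-turns of rectangles with equal numbers of cells and disjoint interiors. Each of these rectangles is within $2R'\epsilon$ of only $O(1)$ others. Greedy coloring splits the round into $O(1)$ subfamilies whose members are farther apart than this, and the members of a subfamily can turn simultaneously. A round of $n$-cell rectangles thus takes time $O(\epsilon\sqrt n)$ and costs each robot $O(1)$ changes.

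Two adjacent rectangles that are translates of each other, and whose union is a rectangle, can be exchanged by translation: turn the union, then turn each of the two. This is the familiar three-reversal exchange.

\subsection{Reconfiguration with Few Link Changes}

A \emph{block} is a rectangle of aspect ratio $1$ or $2$, drawn with a longest side horizontal. Halve a square block horizontally, and halve any other block into two squares. Repeated halving, with the lower or left half first, orders the cells of a block. Translations between sub-blocks of equal size respect this order. The \emph{load} of a cell is the set of robots in it. Half-turns permute the loads.

\begin{lemma}\label{sort}
Let the loads of an $n$-cell block be colored, with $n_j$ loads of color $j$. Any arrangement of colors with the same counts can be reached by $O(\log^3(2n))$ rounds inside the block, in time $O(\epsilon\sqrt n)$ and at cost
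\begin{equation}\label{sortcost}
O\Big(\sum_jn_j\log\frac{en}{n_j}\Big).
\end{equation}
Congruent blocks with disjoint interiors can be treated simultaneously, with the same bounds on time and rounds.
\end{lemma}

\begin{proof}
Half-turns are involutions, so it suffices to sort the colors into increasing order. Call a sub-block \emph{mixed} if it contains more than one color.

\emph{Merging with two colors.} Suppose both halves of the block are sorted. If $n=2$, at most one exchange is needed. Otherwise the four quarters form a $2\times2$ array, which a bounded number of exchanges can permute arbitrarily. Every quarter is sorted, and at most two are mixed.

Permute the quarters so that the mixed ones lie in the first half, and merge that half recursively. Now all quarters are sorted and at most one is mixed, so one more permutation of the quarters sorts the block. The cost satisfies $m(n)\le m(n/2)+C\sqrt n$. Hence merging costs $O(\sqrt n)$. Likewise, it takes time $O(\epsilon\sqrt n)$ and $O(\log(2n))$ rounds.

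\emph{Sorting with two colors.} Sort both halves simultaneously, then merge. The cost satisfies $w(n)\le2w(n/2)+C\sqrt n$, so $w(n)=O(n)$. The time is $O(\epsilon\sqrt n)$ and there are $O(\log^2(2n))$ rounds. By inserting idle steps, all blocks of one size can follow the same timetable, which justifies simultaneous execution.

\emph{Sorting with any number of colors.} If the block is not mixed, do nothing. Otherwise mark $n/2$ loads with the smallest colors, move them to the first half by a two-color sort, and recurse in both halves simultaneously. The bounds on time and rounds follow.

The cost is at most $C$ times the total number of cells, counted with multiplicity, in the sub-blocks that are mixed in the final arrangement. In that arrangement color $j$ fills an interval, which meets at most two mixed sub-blocks of each size. Its contribution is at most
\[
\sum_{0\le q\le\log_2n}\min\{n_j,2^{q+1}\}=O\Big(n_j\log\frac{en}{n_j}\Big).
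\]
Summing over $j$ gives \eqref{sortcost}.
\end{proof}

The start and the target may have different densities, so robots must also pass from one load to another.

\begin{lemma}\label{plan}
Given $S,r_0,\rho_0$, there are $r,\rho>0$, and for each $R\ge3\rho$ there is $R'$, such that every task has an admissible solution with duration $T\le C(d+\epsilon)$ and
\begin{equation}\label{upper}
W\le CN\big(1+\min\{H,\log(1+d/\epsilon)\}\big).
\end{equation}
No robot undergoes more than $C\log^3(2+d/\epsilon)$ link changes.
\end{lemma}

\begin{proof}
Choose $h\asymp\epsilon$ so large that each cell has at least two start points and two target points in its interior. Assign points on cell boundaries to one adjacent cell. By (F1), each cell receives $O(1)$ points.

\emph{Local moves.} Consider a bounded number of robots in a window made of one cell or two adjacent cells. Suppose their initial and final positions are at distance at least $c\epsilon$ from each other and from the window boundary. They can then be moved inside the window in time $O(\epsilon)$, keeping these distances at least $c'\epsilon$. Indeed, after rescaling, the possible end configurations form a compact subset of the connected open set of collision-free configurations. Cover this subset by finitely many closed balls in the open set, and join their centers by fixed polygonal paths.

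A \emph{local move} does this in any family of windows with disjoint interiors. Keeping the pairs initially within $R_0\epsilon$ linked, and updating the graph at the end, costs $O(1)$ changes per robot.

To begin, slide each robot a small fixed fraction of the way to the center of its cell, handling the links in the same way. A local move then produces a resting state. Similarly, the target can be reached from any resting state that has the right number of robots of each class in each cell. It remains to produce these numbers.

\emph{Routes.} Fix a class-preserving bijection realizing $d$. For each matched pair, create a \emph{token} that records the class, the start cell and the target cell. The tokens are the edges of a bipartite multigraph of minimum degree at least two. Split each vertex into vertices of degree two and at most one vertex of degree one. The result consists of paths and even cycles, whose edges we color alternately red and blue. Every cell is now the start of tokens of both colors and the target of tokens of both colors. We move all red tokens first and all blue tokens afterwards, so no cell is ever empty.

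Let $\ell$ be the least power of two that is at least $\max\{d,h\}$, capped at $1$. Divide $X$ into squares of side $\ell$, and number the cells of each square from $1$ to $(\ell/h)^2$. The start and target squares of a token are joined by a chain of $O(1)$ side-adjacent squares, because a curve of length $O(\ell)$ meets $O(1)$ squares.

The token hops along this chain through the cells that have the same number as its start cell. It then hops to its target cell, unless it is already there. Each cell is visited by at most $M$ tokens, where $M$ depends only on $S,r_0,\rho_0$. We use this $M$ to define the slots.

Assign to each hop a $2\ell\times\ell$ block made of two adjacent squares and containing both of its cells. Process the first hops of the red tokens, then their second hops, and so on, and then do the same for the blue tokens. Greedy coloring splits each of these sets into $O(1)$ \emph{batches}, such that within a batch no cell is used twice and the assigned blocks are equal or have disjoint interiors. There are $O(1)$ batches in total.

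\emph{Executing a batch.} We maintain that every cell holds as many robots of each class as it holds tokens of that class. For each hop of class $j$, give the load at its origin the color $(j,\mathrm{out})$ and the load at its destination the color $(j,\mathrm{in})$. Color all other loads ``idle''.

In each assigned block, use Lemma~\ref{sort} to put every $(j,\mathrm{out})$ load in a two-cell sub-block with some $(j,\mathrm{in})$ load. By a local move, pass one robot of class $j$ from the former load to the latter. Then repeat the half-turns in reverse order, which returns every load to its own cell. The class counts have changed exactly as the hops prescribe.

\emph{Cost.} Suppose the batch uses $K$ blocks of $n=2(\ell/h)^2$ cells, so that $Kn\le N$. Let $a_{Bj}$ be its number of hops of class $j$ in block $B$, and let $a_j=\sum_Ba_{Bj}\le N_j$. The idle loads and the local move contribute $O(N)$. By concavity, and since $x\log(eN/x)$ increases on $[0,N]$,
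\[
\sum_Ba_{Bj}\log\frac{en}{a_{Bj}}\le a_j\log\frac{eN}{a_j}\le N_j\log\frac{eN}{N_j}.
\]
Summing over $j$ in \eqref{sortcost} gives $O(N(1+H))$. The same sum is also $O(N\log(en))$, and $n=O((1+d/\epsilon)^2)$. This proves \eqref{upper}. The duration and the bound for each robot follow from the time and round counts in Lemma~\ref{sort}.
\end{proof}

\subsection{Lower Bounds for Reconfiguration}

In this subsection the parameters $r,\rho,R,R'$ of Definition~\ref{adm} are arbitrary, and the duration is unrestricted.

\begin{lemma}\label{count}
Fix the start positions and a target set. At most $e^{C(N+w)}$ bijections from robots to target points can be realized by admissible maneuvers with $W\le w$.
\end{lemma}

\begin{proof}
Following the idea of \cite{stt}, we record each change with $O(1)$ bits and omit the global order of the changes.

For each change of a link $\{i,j\}$, use (F2) to choose a simple path $i=v_0,\dots,v_q=j$ of current links with $q\le C$. Each $v_a$ appends one symbol to its own word. The symbol contains $a$, $q$, and the ranks of its path neighbors in its current neighbor list, sorted by robot index. The alphabet is bounded, and the $N$ words have total length $O(w)$. There are therefore at most $e^{C(N+w)}$ families of words. By (F1), there are at most $e^{CN}$ choices of $G(0)$.

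We claim that $G(0)$ and the words determine the final graph. Suppose a decoder has executed a set of changes that corresponds to a prefix of each word. Every change of a link at a robot appears in that robot's word. Hence each robot has the neighbor list it had just before its first unread change, and the ranks in its first unread symbol are interpreted correctly.

Call a path $v_0,\dots,v_q$ \emph{ready} if the first unread symbol of each $v_a$ has position $a$ and length $q$, and points to its neighbors on this path. The earliest unexecuted change supplies a ready path. Conversely, take consecutive robots of any ready path, with first unread changes $E$ and $E'$. Both robots take part in both changes, so neither change precedes the other, and $E=E'$. Thus a ready path is the path of one actual change, which is the first unread change of all its robots. The decoder toggles $\{v_0,v_q\}$ and advances these words. Induction proves the claim.

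Finally, $G(T)$ is connected and its links have length at most $R'\epsilon$. Placing the robots along a spanning tree and using (F1) shows that at most $NC^N$ bijections are compatible with a given $G(T)$.
\end{proof}

Counting gives nothing when $H$ is small. For that case we use a theorem of Burago and Kleiner \cite{bk} and McMullen \cite{mcm}: \emph{there is a set $Z\subset\mathbb R^2$ with positive minimum distance and finite covering radius that admits no bi-Lipschitz bijection onto $\mathbb Z^2$.}

\begin{lemma}\label{linear}
There are $r_0,\rho_0$ depending only on $S$ with the following property. For any $r,\rho,R,R'$ and all large $N$, there are two $(r_0,\rho_0)$-formations such that every admissible maneuver between them, with any assignment, has $W\ge cN$.
\end{lemma}

\begin{proof}
Assume $0\in Z$, and let $K$ be a large integer. In one unit square of $X$, place $\asymp N/K^2$ translates of $\lambda\epsilon(Z\cap[-K,K]^2)$ on a grid of pitch $(2K+1)\lambda\epsilon$. Call them \emph{patches}, and call the image of $0$ the center of a patch. The constant $\lambda\ge1$ depends only on $Z$ and is chosen so that at most $N/2$ points are used. Complete the start formation by adding points outside the squares occupied by the patches.

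If $X$ has $D$ unit squares, let the target consist of a regular grid of $\lfloor\sqrt{N/D}\rfloor^2$ points in each, together with $O(\sqrt N)$ extra points. For large $N$, both sets can be chosen to be $(r_0,\rho_0)$-formations with $r_0,\rho_0$ independent of $K$.

Call a patch \emph{quiet} if no link at any of its robots changes, and its central robot ends farther than $K\epsilon$ from the sides of the unit squares and from the extra points. Suppose a quiet patch exists. Let $\kappa=\lfloor cK\rfloor$, with $c$ small and independent of $K$. The graph ball of radius $2\kappa$ about the central robot initially lies in the patch. It is therefore the same in $G(0)$ and $G(T)$, and at time $T$ it lies in a regular grid.

On the graph ball of radius $\kappa$, the two graph metrics agree. By (F2), the motion induces a bijection from a subset of $Z$ to a subset of $\mathbb Z^2$ that sends $0$ to $0$. Both subsets contain all points of their set with norm at most $c'K$. Neither $c'$ nor the bi-Lipschitz constant of the bijection depends on $K$ or $N$.

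If quiet patches occurred for arbitrarily large $K$, a diagonal argument would give a bi-Lipschitz bijection $Z\to\mathbb Z^2$, since each point has only finitely many possible images or preimages. So for some fixed $K$ no patch is ever quiet. Only $O(K^2\sqrt N)$ central robots can end at excluded target points. Every other patch contains an endpoint of a changed link, so $W\ge cN$.
\end{proof}

\subsection{Circulation}

\begin{lemma}\label{pin}
If $\chi<0$, then for any parameters every admissible maneuver satisfies $\delta_i(T)\le C(1+\epsilon W(T))$ for all $i$ and $T$.
\end{lemma}

\begin{proof}
The deck group of $\widetilde S$ is a free group of rank at least two or the fundamental group of a closed hyperbolic surface. In both cases its center is trivial. Fix a finite generating set $\Sigma$ and a compact set $F$ whose translates cover $\widetilde S$.

For every $b$, the set
\[
\mathcal K_b:=\{z\in\widetilde S:\dist(z,\gamma z)\le b\text{ for all }\gamma\in\Sigma\}
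\]
is bounded. Indeed, if $z=\tau z_0\in\mathcal K_b$ with $z_0\in F$, proper discontinuity leaves finitely many possibilities for the tuple $(\tau^{-1}\gamma\tau)_{\gamma\in\Sigma}$. This tuple determines $\tau$, because the center is trivial.

Lift all trajectories to $\widetilde S$. For large $N$, the length $R'\epsilon$ is less than half the least displacement of a nontrivial deck transformation. The links then lift uniquely to pairs within $R'\epsilon$. The lifted graph changes only when $G$ does, and it satisfies (F2).

At any moment, choose a lift $z$ of robot $i$ in $F$ and follow it. For each $\gamma\in\Sigma$, the graph distance from $z$ to $\gamma z$ is initially at most $A/\epsilon$, for a constant $A$. Insertions do not increase it. While it is at most $2A/\epsilon$, a shortest path lies in a ball of radius $2AR'$, and so uses $O(1)$ lifts of any one link. If that link is deleted, (F2) replaces each of these lifts by $O(1)$ mandatory links. Hence one change increases the graph distance by $O(1)$.

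It follows that all these distances remain at most $2A/\epsilon$ throughout the next $\lfloor c/\epsilon\rfloor$ changes. During that period $z$ stays in $\mathcal K_{2AR'}$, so its displacement is bounded. Dividing the changes into consecutive groups of this size proves the lemma.
\end{proof}

\begin{lemma}\label{circ}
If $\chi\le0$, there are $r,\rho>0$, and for each $R\ge3\rho$ there is $R'$, such that some admissible maneuver satisfies
\begin{equation}\label{rate}
\min_i\delta_i(T)\ge cT-C,\qquad W(T)\le C\sqrt N\,(1+T)
\end{equation}
for all $T\ge0$. If $\chi=0$, one can take $W\equiv0$.
\end{lemma}

\begin{proof}
If $\chi=0$, then $S$ is diffeomorphic to the mapping torus of the identity or a reflection of a circle or an interval. In the flat product metric, the suspension flow is isometric and has linear drift. It carries any formation along with a constant graph.

Let $\chi<0$. Choose $h$ so that there are between $N/4$ and $N$ cells, and start from a resting state. Since the first Betti number is positive, there is a Lipschitz map $\vartheta:X\to\mathbb R/\mathbb Z$ that is not null-homotopic. The \emph{winding} of a closed curve is the degree of $\vartheta$ along it.

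For each unit square $B$, choose a closed walk of side-adjacent unit squares that starts at $B$ and has nonzero winding. Half-turns of successive pairs of squares carry the robots of $B$ along this walk. The resulting map permutes the unit squares by isometries, so its order is bounded independently of $N$. Repeating it gives a schedule that returns every robot to its starting point and gives the robots of $B$ a nonzero winding.

Under each such schedule, the winding of a robot depends only on its unit square. Run the schedule of each $B$ a positive number $p_B$ of times. The total winding of each square is a nonzero linear form in $(p_B)$, so we can choose $(p_B)$, independently of $N$, to make all windings nonzero. Repeat the combined schedule periodically. By Lemma~\ref{turn}, a period takes constant time and costs $O(\sqrt N)$. Since $\vartheta$ lifts to a Lipschitz function on the universal cover, every drift grows linearly.
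\end{proof}

For a closed orientable surface $S\subset\mathbb R^m$ of genus $g\ge1$, the same rate can be obtained by feedback. Take $g$ copies of the torus $\mathbb R^2/\mathbb Z^2$ and cut each along $\{0\}\times[0,\frac12]$. Glue the left bank of each slit to the right bank of the next, cyclically. The resulting flat surface $X_g$ has genus $g$ and covers the torus, branching only over the two ends of the slit. Rescaling the polar angle at these two cone points gives a bi-Lipschitz homeomorphism $f:X_g\to S$ that is smooth elsewhere.

Let $q=2(g\lceil\sqrt N\rceil+1)$. The curve
\begin{equation}\label{line}
\omega\mapsto\big(\omega,(\omega+\tfrac12)/q\big)
\end{equation}
on the torus has period $q$, avoids the ends of the slit, and crosses the slit $q/2$ times in one direction. Since $q/2\equiv1\pmod g$, its preimage in $X_g$ is a single closed curve $\zeta$ of period $gq$. Put $p:=f\circ\zeta$ and $\Delta:=gq/N\asymp\epsilon$.

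Give each robot a virtual coordinate $\omega_i\in\mathbb R/gq\mathbb Z$, and let $\omega_{ik}$ be the shortest signed difference $\omega_i-\omega_k$. Consider the CGVF
\begin{align}
\dot\omega_i&=v+\sum_{k\ne i}\alpha(|\omega_{ik}|)\operatorname{sgn}\omega_{ik},\nonumber\\
\dot x_i&=p'(\omega_i)\dot\omega_i-\big(x_i-p(\omega_i)\big).\label{cgvf}
\end{align}
Here $v>0$ is a small constant depending on $f$. The repulsion is $\alpha(s)=\big((3\Delta/2-s)/(s-\Delta/2)\big)^2$ on $(\Delta/2,3\Delta/2]$, and zero beyond. The architecture and the repulsion follow \cite{hu23,hu24}. The new ingredient is the curve $p$, whose adjacent strands move in unison except near the two cone points.

\begin{lemma}\label{field}
Let the $x_i(0)\in\mathbb R^m$ be arbitrary, and let $|\omega_{ik}(0)|>\Delta/2$ for $i\ne k$, in any cyclic order. The solution of \eqref{cgvf} exists for all $t\ge0$ and converges exponentially to a motion along $p$ with equal gaps $\Delta$ and $\dot\omega_i=v$. With parameters chosen as in the statement of Lemma~\ref{circ}, this limit motion is admissible and satisfies \eqref{rate}, with $W\equiv0$ if $g=1$.
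\end{lemma}

\begin{proof}
Number the robots in cyclic order and lift the coordinates so that $\omega_{i+N}=\omega_i+gq$. While all gaps exceed $\Delta/2$, only first and second neighbors interact. Then $\dot\omega_i=v-\partial V/\partial\omega_i$, where
\[
V=\sum_{i=1}^N\sum_{k=1}^2\psi(\omega_{i+k}-\omega_i),\qquad\psi(s)=\int_s^\infty\alpha .
\]
The function $V$ does not increase along solutions, and it tends to infinity as a gap tends to $\Delta/2$. So the gaps stay in a compact subset of their domain, and the solution is global.

Since $\alpha$ is nonincreasing, $V$ is convex. Equal spacing is a critical point, and the Hessian there is $-\alpha'(\Delta)>0$ times the Laplacian of the cycle. It is therefore the only critical point up to a common shift. LaSalle's principle and linearization give exponential convergence of the gaps. The mean of the $\omega_i$ moves at speed $v$, and $x_i-p(\omega_i)$ decays as $e^{-t}$. This proves convergence.

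The points of $X_g$ at vertical distance less than $1/(2q)$ from $\zeta$ form a dense embedded open cylinder. Thus every point is within $1/(2q)$ of $\zeta$. A path from $\zeta(\omega)$ to $\zeta(\omega')$ either stays in the cylinder and has length at least the circular distance $|\omega-\omega'|$, or leaves it and has length at least $c/q$. Since $1/q\asymp\Delta\asymp\epsilon$, the limit motion has the required separation and coverage. The projection to the torus lifts to a Lipschitz map of universal covers, so \eqref{line} gives linear drift.

At the times $0,\epsilon,2\epsilon,\dots$, link all pairs at $X_g$-distance at most $R_0\epsilon$, and keep the graph constant in between. For large $R_0$ and $R'$ this is admissible. Away from the cone points, all robots undergo the same translation. Consecutive graphs therefore differ only at robots within $O(\epsilon)$ of a cone point, and by (F1) each update costs $O(1)$. This gives \eqref{rate}. For $g=1$ the translation is a global isometry, and nothing changes.
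\end{proof}

Only the limit motion in Lemma~\ref{field} is claimed to be admissible. During the transient the robots may be off the surface.

\subsection{The Cost of Ordering and of Topology}

\begin{theorem}\label{thm1}
Let $S$ be a compact connected surface, let $r_0,\rho_0>0$, and let $N$ be large.
\begin{enumerate}
\item[(a)] There are $r,\rho>0$, and for each $R\ge3\rho$ there is $R'$, such that every task is solved by an admissible maneuver of duration at most $C(d+\epsilon)$ whose cost satisfies \eqref{upper}. In particular, $W\le CN(1+H)$. No robot undergoes more than $C\log^3(2+d/\epsilon)$ changes.
\item[(b)] Fix any parameters in Definition~\ref{adm}, any start formation with its classes, and any target set. All but a fraction $e^{-N}$ of the divisions of the target set into classes of the given sizes require $W\ge cNH-3N$.
\item[(c)] Suppose $r_0$ is small enough and $\rho_0$ is large enough, depending only on $S$. For any parameters in Definition~\ref{adm} and any class sizes, some task requires $W\ge cN(1+H)$.
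\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{plan}. For (b), the number of divisions is $N!/\prod_jN_j!\ge e^{N(H-1)}$. Take $C\ge1$ in Lemma~\ref{count}. If $0\le w\le NH/C-3N$, at most $e^{N(H-2)}$ divisions can be reached at cost at most $w$. Part (c) follows from (b) when $H$ exceeds a suitable constant, and from Lemma~\ref{linear} otherwise.
\end{proof}

\begin{remark}
The dependence on $d$ in \eqref{upper} is also sharp for a fixed ordering. For $C\epsilon\le d\le1$, permute a formation within squares of side comparable to $d$ and diameter at most $d$. There are at least $(cd/\epsilon)^{2N}$ such permutations. By Lemma~\ref{count}, one of them requires $W\ge cN\log(d/\epsilon)-CN$.
\end{remark}

\begin{theorem}\label{thm2}
Let $S$ be a compact connected surface with $\chi\le0$, and let $N$ be large.
\begin{enumerate}
\item[(a)] If $\chi<0$, then for any parameters every admissible maneuver satisfies
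\[
W(T)\ge c\sqrt N\,\big(\max_i\delta_i(T)-C\big).
\]
In particular, a covering swarm with fixed links has bounded drift.
\item[(b)] There are $r,\rho>0$, and for each $R\ge3\rho$ there is $R'$, such that some admissible maneuver gives every robot drift at least $cT-C$ at cost $W(T)\le C\sqrt N(1+T)$. If $\chi=0$, the cost can be zero.
\item[(c)] If $S\subset\mathbb R^m$ is closed and orientable, the CGVF \eqref{cgvf} converges exponentially to such a maneuver from all initial positions and all initial virtual coordinates with gaps greater than $\Delta/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three parts are Lemmas~\ref{pin}, \ref{circ} and \ref{field}, respectively.
\end{proof}

\section{Illustrative Examples}

The following examples are consequences of the results above, with parameters as in the upper bounds. They are not simulations.

\emph{Separating two teams.} Two equal teams fill a square in a checkerboard pattern and must move to its left and right halves. A constant fraction of the robots must travel on the order of $\sqrt N$ spacings, and the teams have to pass through each other. Since $H=\log2$, Theorem~\ref{thm1} does this in constant time while the average robot meets only $O(1)$ others.

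\emph{A few specialists.} Suppose $k$ robots have individual destinations and the rest are interchangeable. Then $NH\le k\log N+k$. Up to $N/\log N$ robots can therefore be addressed individually while the total cost stays $O(N)$.

\emph{A second obstacle.} A swarm covering a disc with one hole can circle the hole forever without changing a link. With two holes, $\chi=-1$, and each lap costs order $\sqrt N$ in the long run, even if only one robot makes the laps. The same order suffices to keep every robot circulating. The torus of \cite{hu24} and a closed surface of genus two differ in the same way.

\section{Conclusion}

For large swarms covering a compact surface, with constant-factor slack in spacing and link range, the worst-case cost of reconfiguration is $\Theta(N(1+H))$ and is attainable in order-optimal time. Circulation is free when $\chi=0$ and costs $\Theta(\sqrt N)$ per unit of drift when $\chi<0$. Thus a flexible ordering saves a logarithmic factor, and on surfaces of negative Euler characteristic a covering swarm must change neighbors in order to circulate.

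We have not optimized the constants. It remains open whether the reconfiguration bound can be attained by a purely local feedback, whether it holds without hysteresis, and what replaces the half-turn for swarms that fill a volume.

\end{document}
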